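# Free Data Make Allocation Cheaper Only if Units Are Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Allocating resources to schools, hospitals, or neighborhoods avoids individual prediction, but the planner must first learn which units are in need. Shirali, Abebe, and Hardt (2024) showed that free noisy observations of welfare make the cost of this step negligible once the budget covers many more than $P^{3/4}$ of the $P$ individuals. We determine the minimax cost in their nonparametric model up to constant factors. With $M$ units, it is negligible if and only if the number of affordable treatments is of larger order than $\min\{M,\sqrt P\}$. At every budget, the observations cap the effective number of units at $\sqrt P$ and do nothing more. In the worst case, they therefore improve on a plain survey only if the number of units far exceeds the size of a unit. Our lower bound holds at any level of inequality, and even when a bounded unbiased predictor of individual need exists.

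## 1 Introduction

A planner can direct resources to whole units in place of individuals. Shirali et al. (2024) showed that such *unit-level allocation* (ULA) often beats allocation by individual prediction, especially when inequality is high or the budget is low. Their comparison takes the ranking of the units as given. In practice the ranking must be bought with the same budget that pays for treatment.

Shirali et al. study two ways to buy it. The planner can survey true welfare in every unit. Alternatively, she can combine a few welfare measurements with noisy observations that are already on file, such as grades. They prove upper bounds for both methods, and the second bound is the better one unless units are very large. No lower bound accompanies either result, so it is unclear what the free observations are worth.

We answer this question with matching upper and lower bounds (Table 1). Throughout, there are $M$ units of $N$ individuals, the population is $P=MN$, and the budget pays for $T$ treatments.

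| Method | Relative loss | Negligible when $T$ far exceeds |
|---|---|---|
| Survey (Shirali et al., 2024) | $O(MN^{2/3}/T)$ | $MN^{2/3}$ |
| Survey (Jacobsen and Kohli, 2026) | $O((M\log M/T)^{1/3})$ | $M\log M$ |
| Free observations (Shirali et al., 2024) | $O(P^{2/3}/T^{8/9})$ | $P^{3/4}$ |
| Free observations (this work) | $\Theta(\psi(\min\{M,\sqrt P\}))$ | $\min\{M,\sqrt P\}$, and only then |

*Table 1: The loss from having to learn which units to treat, with $\psi$ as in (1). The last two rows assume that unit statistics are not concentrated. Theorem 6.1 removes this assumption.*

### 1.1 Our Results

The *price of learning* is the worst-case value lost per treatment, relative to a planner who knows all unit statistics. It counts both ranking errors and the treatments displaced by measurement. Define

$$\psi(m)=\min\Big\{1,\ \Big(\frac mT\Big)^{1/2},\ \frac{(m^2P)^{1/3}}{T}\Big\}.\tag{1}$$

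**Surveys versus Free Observations.** The price is $\Theta(\psi(M))$ for adaptive surveys and $\Theta(\psi(\min\{M,\sqrt P\}))$ with free observations (Theorem 2.4). When $M\ge N$, the second rate is $\min\{1,P^{1/4}/T^{1/2},P^{2/3}/T\}$. The threshold $P^{3/4}$ thus improves to $P^{1/2}$ and no further. When $M\le N$, the two rates coincide. In particular, for $N=\Theta(M)$, the case that Shirali et al. highlight, any growing number of treated units suffices and the observations give no gain in order.

**The Role of Inequality.** The lower bound holds near every regularly spaced profile of units, whatever its Gini index (Theorem 5.3). It holds even if the planner is told that profile.

**Extension to Concentrated Statistics.** If the unit statistics may cluster arbitrarily, the price is $\Theta(\min\{1,(M/T)^{1/3},(P/T^2)^{1/5}\})$. The budget threshold is unchanged (Theorem 6.1).

**Summary.** A common mechanism that generates observations from welfare is of limited help to the planner. By contrast, a common predictor of need from observations lowers the threshold to at most $\log M$ when the units' observation densities have bounded ratios (Proposition 6.2). Our lower bound shows that the gap between these two assumptions can be exponential.

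### 1.2 Related Work

Our model is that of Shirali et al. (2024, Appendix D.4). Jacobsen and Kohli (2026) sharpen their survey bound, add privacy constraints, and prove a lower bound for individual-level allocation with sampling. Casacuberta and Hardt (2026) show that coarse non-adaptive estimates suffice when the statistics are not concentrated. We know of no earlier lower bound for the model with free observations.

Without observations, the problem is top-$K$ arm selection (Even-Dar et al., 2006; Bubeck et al., 2013; Zhou et al., 2014; Chen et al., 2017). Our survey rates, including the trimming and halving steps behind them, follow that literature. We prove them as a baseline and claim novelty for the rates with observations. Linear and kernel variants are studied by Réda et al. (2021), Camilleri et al. (2021), and Zhu et al. (2021), with guarantees that depend on a dimension or an experimental design. Our bounds are dimension-free. Our lower bound must also handle feedback richer than a bandit's, since each measurement reveals an individual's observation along with her welfare.

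The observation model is a form of label shift (Lipton et al., 2018). Our estimator uses the perceptron potential (Novikoff, 1962), as in multicalibration boosting (Hébert-Johnson et al., 2018). Hiding discrete information in the fine structure of a continuous variable is a known device (Robins and Ritov, 1997; Shah and Peters, 2020), and our final testing argument follows Auer et al. (2002). The main new ingredient is the observation channel of Lemma 5.1.

## 2 Our Model

The budget pays for $T=KN$ treatments, where $K$ is an integer with $1\le K\le M/2$. Unit $k$ has an unknown distribution of welfare $w\in[0,1]$. A known function $u:[0,1]\to[0,1]$ measures need, and the *statistic* of unit $k$ is $U_k=\mathbb E_k[u(w)]$. For example, $u$ may be a normalized treatment effect. For $u(w)=\mathbf 1\{w\le 1-\delta\}$, the statistic is $1-\rho_k$ in the notation of Shirali et al.

**Free Observations.** Each individual has an observation $o=f(w,z)\in[0,1]$, where $z$ is independent noise. The function $f$ and the law of $z$ form the *channel*, which is unknown and common to all units. Observations are abundant, so the planner knows their density $p_k$ in each unit. Norms and inner products are those of $L^2[0,1]$.

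**Assumption 2.1 (Limited distortion).** We have $\|p_k\|^2\le r$ for all $k$. There is an unknown function $v$ with $\|v\|_\infty\le\Lambda$ and $U_k=\langle v,p_k\rangle$ for all $k$.

**Assumption 2.2 (Non-concentration).** Every closed interval $I$ contains at most $\lambda(M|I|+1)$ of the statistics.

These are the assumptions of Shirali et al., with the second stated for finitely many units.

**The Cost of Labels.** A *label* from unit $k$ is an independent draw of $(w,o)$ from that unit. It costs as much as one treatment. A *policy* buys $n\le T$ labels adaptively and then selects a set $S$ of $K$ units. A *survey policy* uses neither the observations nor their densities. Let $S^*$ consist of $K$ units with the largest statistics. The *loss* is

$$\mathcal L=\sum_{k\in S^*}U_k-\sum_{k\in S}U_k+\frac nN .$$

It suffices to design policies without the cap $n\le T$. Stopping such a policy at the cap and selecting arbitrarily at most doubles its loss.

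**Definition 2.3 (Price of learning).** $\Pi_{\rm obs}$ is the infimum over policies of the supremum of $\mathbb E[\mathcal L]/K$ over instances that satisfy Assumptions 2.1 and 2.2. $\Pi_{\rm sur}$ is the same quantity for survey policies.

**Theorem 2.4 (The price of learning).** *Fix $r\ge4$, $\Lambda\ge2$, and $\lambda\ge8$. For all $M\ge2048$, $N\le M^3$, and $K\le M/2$,*

$$\Pi_{\rm obs}=\Theta\big(\psi(\min\{M,\sqrt P\})\big),\qquad \Pi_{\rm sur}=\Theta\big(\psi(M)\big),$$

*with constants that depend only on $r,\Lambda,\lambda$. In particular, $\Pi_{\rm obs}\to0$ if and only if $T/\min\{M,\sqrt P\}\to\infty$.*

The last claim follows from the rate because $\min\{1,m/T\}^{2/3}\le\psi(m)\le(m/T)^{1/2}$. Sections 4 and 5 prove the upper and lower bounds.

**The Critical Accuracy.** For $m=M$ or $m=\min\{M,\sqrt P\}$, put

$$x=\frac mN,\qquad \Delta=\min\Big\{1,\ \max\big\{(m/T)^{1/2},(m/P)^{1/3}\big\}\Big\}.$$

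Substituting these definitions, and using $N\le M^3$ for the last inequality, gives

$$K\psi(m)=\Delta\min\{K,M\Delta\},\qquad \Delta^2\min\{K,M\Delta\}\le x,\qquad M\Delta\ge1.\tag{2}$$

The middle inequality is an equality if $\Delta<1$. In that case $K\psi(m)=x/\Delta$.

## 3 Illustrating the Key Idea

This section is an informal preview, and the proofs do not rely on it.

Split the units into $H=M/K$ groups of size $K$. Give group $j$ the observation density $1+\varphi_j/2$, where the $\varphi_j$ are orthonormal, mean-zero, $\pm1$-valued functions. If $v=(1+\varphi_{j^*})/2$, then group $j^*$ has statistic $3/4$ and all other groups have statistic $1/2$. Suppose that a label from group $j$ bears only on whether $j=j^*$. Finding the needy group then takes about $H$ labels. Affording them requires $T\gtrsim M/K$, which is $T\gtrsim\sqrt P$.

The difficulty lies in the supposition. A label is a pair $(w,o)$, so the planner can correlate $u(w)$ with all the $\varphi_j(o)$ at once. For simple channels, this finds $j^*$ with about $\log H$ labels. We construct a channel under which all these correlations vanish outside the needy group, although $v(o)$ is unbiased for every individual's need.

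The crossover at $M=N$ has a similar explanation. Take a budget linear in $P$. At accuracy $\Delta$, about $M\Delta$ units near the cutoff are in doubt, and a survey resolves each with $\Delta^{-2}$ labels. By Bessel's inequality, a bounded $v$ carries only about $\Delta^{-2}$ orthogonal signals of size $\Delta$. Observations therefore reduce the number of separate questions from $M\Delta$ to $\min\{M\Delta,\Delta^{-2}\}$. The best survey works at $\Delta=N^{-1/3}$, where this is a reduction precisely when $M>N$.

## 4 Sufficient Conditions for Cheap Learning

Constants in this section depend only on $r,\Lambda,\lambda$. The three lemmas hold for any accuracy $\Delta\in(0,1]$ and are proved in Appendix A. Given estimates $\hat U_k$, we write $e_k=(|\hat U_k-U_k|-\Delta)_+$ for the error in excess of $\Delta$.

### 4.1 Estimating Most Units From Few Labels

**Lemma 4.1.** *Under Assumption 2.1, let $A$ be a nonempty set of units and let $h\ge1$. With $O(h/\Delta^4)$ labels in expectation, one can compute estimates such that $\mathbb E\sum_{k\in A}e_k=O(|A|\Delta/h)$.*

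The procedure tests random units and makes a perceptron update whenever an estimate is clearly wrong. Ending unpromising tests early avoids logarithmic factors.

### 4.2 Narrowing Down the Candidates

Suppose that a set $A$ of *active* units competes for $K'$ open slots, where $1\le K'\le|A|$. Let $A^*$ be a best $K'$-subset. To *trim with width $b$*, keep the $\min\{|A|,K'+2b\}$ units with the largest estimates, and commit to treating the top $(K'-2b)_+$ of them. At most $4b$ units remain active.

**Lemma 4.2.** *For any estimates, the following hold.*

*(a) Filling the slots with the largest estimates loses at most $2\Delta K'+\sum_{k\in A}e_k$ relative to $A^*$.*

*(b) Suppose that every closed interval of length $4\Delta$ contains at most $b$ statistics. Trimming with width $b$ lowers the best attainable value by at most*

$$2\sum_{k\in A^*}e_k+4\min\{1,K'/b\}\sum_{k\in A}e_k .$$

**Lemma 4.3.** *A survey policy can fill the slots using $O(|A|/\Delta^2)$ labels while losing $O(K'\Delta)$ in expectation relative to $A^*$.*

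### 4.3 Establishing Sufficient Conditions

**Theorem 4.4.** *For $N\le M^3$, we have $\Pi_{\rm sur}=O(\psi(M))$ and $\Pi_{\rm obs}=O(\psi(\min\{M,\sqrt P\}))$.*

*Proof.* Take $x$ and $\Delta$ as in (2), for the relevant $m$. If $\Delta=1$, any selection will do. Otherwise we must show $\mathbb E\mathcal L=O(x/\Delta)$.

Let $\Delta_j=2^{-j}$, and let $J$ be the first index with $\Delta_J\le\Delta$. Put $b_j=\lceil\lambda(4M\Delta_j+1)\rceil$, which is $\Theta(M\Delta_j)$ for $j\le J$ by (2). Start with all units active. In each stage $j<J$, compute estimates from fresh labels and trim with width $b_j$. In stage $J$, fill the remaining slots. The active set in stage $j$ has size $O(M\Delta_j)$. By Assumption 2.2, Lemma 4.2(b) applies in that stage with accuracy $\Delta_j$.

*With observations and $M\ge N$.* Here $m=\sqrt P$ and $x=\sqrt P/N=M/\sqrt P$. In every stage $j\le J$, apply Lemma 4.1 with accuracy $\Delta_j$ and $h_j=8\sqrt P\Delta_j^3$. We have $h_j\ge1$ because $\Delta_j>\Delta/2$ and $\Delta\ge P^{-1/6}$. The expected total excess error and the expected label charge of the stage are, respectively,

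$$O\Big(\frac{M\Delta_j^2}{h_j}\Big)=O\Big(\frac x{\Delta_j}\Big)\qquad\text{and}\qquad O\Big(\frac{h_j}{N\Delta_j^4}\Big)=O\Big(\frac x{\Delta_j}\Big).$$

These sum to $O(x/\Delta)$. In stage $J$, select the largest estimates. At most $O(\min\{K,M\Delta\})$ slots remain, so by Lemma 4.2(a) and (2) this adds $O(x/\Delta)$.

*With a survey.* Here $x=M/N$. In stage $j<J$, average $u(w)$ over $s_j=\lceil2(J-j)/\Delta_j^2\rceil$ labels from each active unit. Hoeffding's inequality gives

$$\mathbb E e_k\le\int_{\Delta_j}^\infty2e^{-2s_jt^2}\,dt\le\Delta_je^{-4(J-j)} .$$

By Lemma 4.2(b), the expected loss from trimming is

$$O\big(\min\{K,M\Delta_j\}\,\Delta_je^{-4(J-j)}\big)=O\big((4e^{-4})^{J-j}\,x/\Delta\big).$$

The label charge is $O((J-j)x/\Delta_j)$. Both sum to $O(x/\Delta)$. In stage $J$, Lemma 4.3 adds $O(\Delta\min\{K,M\Delta\}+M/(N\Delta))=O(x/\Delta)$.

The survey policy also gives the bound on $\Pi_{\rm obs}$ when $M<N$. ∎

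## 5 Necessary Conditions for Cheap Learning

From here through Theorem 5.3, we fix $u(w)=\mathbf 1\{w\le1/2\}$ and a constant $\beta\in(0,1/4]$. Other constants depend only on $\beta$. We write $y=2u(w)-1$.

### 5.1 Hiding the Link Between Observations and Welfare

Let $\mathcal Z=\{\pm1\}^D$ carry the uniform measure. Take a mean-zero function $F:\mathcal Z\to[-\frac14,\frac14]$, mean-one functions $G_k:\mathcal Z\to[\frac12,\frac32]$, and numbers $\nu_k\in[\beta,1-3\beta/4]$. Put $\kappa_k=\mathbb E[FG_k]$, so that $|\kappa_k|\le1/4$. The next lemma builds an instance in which a label from unit $k$ reveals essentially nothing about $F$ beyond $\kappa_k$.

**Lemma 5.1 (Hiding channel).** *For every integer $Q\ge1$, there is a random instance with the following properties.*

*(a) $U_k=\nu_k+\beta\kappa_k/2$.*

*(b) All welfare and observation densities lie in $[\beta/2,4]$. The densities $p_k$ depend neither on $F$ nor on the randomness of the instance.*

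*(c) Some $v$ with $\|v\|_\infty\le2$ satisfies $\mathbb E[v(o)\mid w]=u(w)$ for every $w$.*

*(d) The transcript of any policy is within total variation distance $2T^2/Q$ of an idealized transcript. In the latter, each label from unit $k$ is an independent draw from a law $\mathcal I_k(\kappa_k)$ that depends on $F$ only through $\kappa_k$. Moreover, $\mathrm{KL}(\mathcal I_k(0)\,\|\,\mathcal I_k(\kappa))\le2\beta\kappa^2$ for $|\kappa|\le1/4$.*

*Proof.* We first define a finite model and then embed it in $[0,1]$.

*The finite model.* The welfare state is $(\zeta,y)$ and the observation state is $(\xi,\chi)$, both in $\mathcal Z\times\{\pm1\}$. Densities are relative to uniform measure. Define

$$\omega(\zeta,\xi)=\frac{1+2^D\mathbf 1\{\xi=\zeta\}}2,\qquad \phi(\zeta,y,\xi,\chi)=\omega(\zeta,\xi)\Big(1+\frac{y\chi}2\Big)+yF(\zeta).$$

We have $\phi\ge\frac14-|F|\ge0$, and the average of $\phi$ over $(\xi,\chi)$ is $1+yF(\zeta)>0$. Hence $\phi/(1+yF(\zeta))$ is a channel from $(\zeta,y)$ to $(\xi,\chi)$. In unit $k$, give the welfare state the density $G_k(\zeta)(1+yF(\zeta))$. The joint density is then $G_k\phi$. Averaging out two of the four variables gives the marginal densities

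$$(\xi,\chi):\ \ \frac{1+G_k(\xi)}2,\qquad\qquad(\xi,y):\ \ \frac{1+G_k(\xi)}2+y\kappa_k.\tag{3}$$

In particular, $y=1$ with probability $(1+\kappa_k)/2$. Since $F$ has mean zero, the average of $\phi\cdot(\chi+F(\xi))$ over $(\xi,\chi)$ is

$$\frac y2+\frac{F(\zeta)}2=\frac y2\big(1+yF(\zeta)\big).$$

Dividing by $1+yF(\zeta)$ yields

$$\mathbb E\big[\tfrac12+\chi+F(\xi)\ \big|\ \zeta,y\big]=\frac{1+y}2.\tag{4}$$

*The embedding.* For each sign $y$, split the corresponding half of the welfare range into a *hidden* quarter $W_y$ and an *open* quarter. Split the observation range into a hidden half and two open quarters, one for each sign.

Cut each $W_y$ into $2^DQ$ equal cells and color them with elements $\zeta\in\mathcal Z$, using each color $Q$ times. Cut the hidden half of the observation range into equal intervals $I_\xi$, $\xi\in\mathcal Z$. Cut each $I_\xi$ into $2Q$ equal cells and color them with $\chi=\pm1$, using each color $Q$ times. All colorings are independent and uniformly random.

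The channel acts as follows. If $w$ is in an open quarter, $o$ is uniform on the open quarter of the same sign. If $w$ is in a cell of $W_y$ with color $\zeta$, draw $(\xi,\chi)$ from the finite channel and let $o$ be uniform on the cells of $I_\xi$ with color $\chi$.

With probability $\beta$, an individual in unit $k$ draws $(\zeta,y)$ as in the finite model, and her welfare is uniform on the matching cells. With probabilities $\nu_k-\beta/2$ and $1-\beta/2-\nu_k$, her welfare is uniform on the open quarter with $y=1$ and $y=-1$, respectively.

*The properties.* Part (a) is now immediate. The densities on open quarters lie in $[\beta,4]$. On hidden parts, the welfare density is $2\beta G_k(\zeta)(1+yF(\zeta))$, and by (3) the observation density on $I_\xi$ is $\beta(1+G_k(\xi))$. This proves (b). For (c), let $v=(1+y)/2$ on the open quarters and $v=\frac12+\chi+F(\xi)$ on hidden cells, and use (4).

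For (d), the law $\mathcal I_k(\kappa_k)$ treats open draws as above. For a hidden draw, it samples $(\xi,y)$ from (3) and returns independent uniform points of $W_y$ and $I_\xi$. The density of $(\xi,y)$ is at least $\frac34-\frac14=\frac12$. Bounding KL by the chi-squared divergence therefore gives $\mathrm{KL}(\mathcal I_k(0)\,\|\,\mathcal I_k(\kappa))\le2\beta\kappa^2$.

Finally, represent each random coloring as a fixed coloring followed by a uniform permutation of the cells in its region. Condition on the first $t-1$ labels, including their states and their cells before permutation. A hidden $t$-th label picks a welfare cell and an observation cell before permutation, each uniformly among the $Q$ cells of the required color. One of them is a repeat with probability at most $2(t-1)/Q$. Otherwise their images are independent and uniform on the unseen cells of their regions, regardless of the colors. This law is within distance $2(t-1)/Q$ of the uniform law on the two regions. So the $t$-th label can be coupled with an idealized label, failing with probability at most $4(t-1)/Q$. Summing over $t\le T$ proves (d). ∎

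By (b) and (c), every realization satisfies Assumption 2.1 with $r=4$ and $\Lambda=2$.

### 5.2 Planting Groups in Need

Let $\mu_1\ge\dots\ge\mu_M$ lie in $[\beta,1-\beta]$. Choose integers $d,g\ge1$ and $H\ge2$ with $dg\le K$ and $K-dg+dgH\le M$, and let $0<\eta\le\beta/32$. The *window* consists of the $dgH$ units that follow the first $K-dg$. Divide it into $d$ blocks, each with $H$ groups of $g$ units.

In each block $i$, plant a uniformly random group $j_i^*$, independently across blocks. Set $U_k=\mu_k+\eta$ for the planted units and for the first $K-dg$ units. Set $U_k=\mu_k$ for all others.

**Lemma 5.2.** *Suppose that $\mu$ varies by at most $\eta/2$ across the window and that $\eta\le\beta/(32\sqrt d)$. These profiles are realized by instances that satisfy Lemma 5.1(c), have all densities in $[\beta/2,4]$, and on which every policy has worst-case expected loss at least*

$$\min\Big\{\frac{dg\eta}{16},\ \frac{\beta dH}{256N\eta^2}\Big\}.$$

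*For survey policies, the condition $\eta\le\beta/(32\sqrt d)$ is not needed.*

The proof is in Appendix A. It takes $F$ to be a scaled majority vote of the coordinates of the planted groups.

### 5.3 Establishing Necessary Conditions

Call a decreasing profile $\mu$ *$\beta$-regular* if it lies in $[\beta,1-\beta]$ and its consecutive gaps lie in $[\beta/M,1/(\beta M)]$. For small $\beta$ and large $M$, such profiles approximate any distribution on $[0,1]$. They thus approximate any feasible mean and Gini index.

**Theorem 5.3.** *Let $M\ge128/\beta^2$ and $N\le M^3$, and let $\mu$ be $\beta$-regular. Every policy has*

$$\mathbb E\mathcal L=\Omega\big(K\psi(\min\{M,\sqrt P\})\big)$$

*on some instance with the following properties:*

- *Assumptions 2.1 and 2.2 hold with $r=4$, $\Lambda=2$, and $\lambda=2/\beta$.*
- *All densities lie in $[\beta/2,4]$, and $\mathbb E[v(o)\mid w]=u(w)$ for every $w$.*
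- *$0\le U_k-\mu_k\le\min\{\beta/32,O(\Delta)\}$ for all $k$.*

*For survey policies, the same holds with $\psi(M)$.*

*Proof.* Take $x$ and $\Delta$ as in (2), for the relevant $m$. Put

$$W=\max\Big\{2,\Big\lfloor\frac{\beta^2M\Delta}{64}\Big\rfloor\Big\},\qquad\eta=\frac{2W}{\beta M},\qquad K'=\min\Big\{K,\Big\lfloor\frac W2\Big\rfloor\Big\},\qquad H=\Big\lfloor\frac W{K'}\Big\rfloor .$$

Since $M\Delta\ge1$, we have $W=\Theta(M\Delta)$, $\eta=\Theta(\Delta)$, and $K'=\Theta(\min\{K,M\Delta\})$. The bound on $M$ gives $\eta\le\beta/32$ and $W\le M/2$. Let

$$d=\min\big\{K',\lfloor(\beta/(32\eta))^2\rfloor\big\},\qquad g=\lfloor K'/d\rfloor .$$

The window has at most $W$ units. It therefore fits, and $\mu$ varies across it by at most $W/(\beta M)=\eta/2$. The raised statistics are spaced at least $\beta/M$ apart, and so are the others. Hence Assumption 2.2 holds with $\lambda=2/\beta$.

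We now evaluate the two terms in Lemma 5.2. The first is $\Theta(K'\Delta)=\Theta(K\psi(m))$. With $t=K'\Delta^2$, the second is of order

$$\frac{M}{N\Delta}\min\Big\{1,\frac1t\Big\}.$$

By (2), $t=O(x)$, where $x=\min\{M/N,\sqrt{M/N}\}$. Thus $M/N=\Omega(\max\{t,t^2\})$, and the second term is $\Omega(t/\Delta)=\Omega(K'\Delta)$ as well.

For survey policies, take $d=K'$ and $g=1$. The second term is then of order $M/(N\Delta)=x/\Delta$, which is $\Omega(K'\Delta)$ by (2). ∎

Taking $\beta=1/4$ and $\mu_k=3/4-k/(2M)$ completes the proof of Theorem 2.4.

## 6 Extensions

### 6.1 Concentrated Statistics

**Theorem 6.1.** *Fix $r\ge4$ and $\Lambda\ge2$, and drop Assumption 2.2 from Definition 2.3. For all $N$ and all $K\le M/2$,*

$$\Pi_{\rm obs}=\Theta\Big(\min\Big\{1,\Big(\frac MT\Big)^{1/3},\Big(\frac P{T^2}\Big)^{1/5}\Big\}\Big),\qquad\Pi_{\rm sur}=\Theta\Big(\min\Big\{1,\Big(\frac MT\Big)^{1/3}\Big\}\Big).$$

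*Proof.* Lemma 4.3 gives expected loss $O(K\Delta+M/(N\Delta^2))$ for any $\Delta\in(0,1]$. Lemma 4.1 with $h=M/K$, followed by Lemma 4.2(a), gives $O(K\Delta+M/(KN\Delta^4))$. Optimizing $\Delta$ proves the upper bounds.

For the lower bound on $\Pi_{\rm obs}$, let $\Delta$ be the claimed rate. Apply Lemma 5.2 with $\beta=1/4$, $\mu_k\equiv1/2$, and

$$\eta=\Delta/128,\qquad H=\lfloor M/K\rfloor,\qquad d=\min\{K,\lfloor\Delta^{-2}\rfloor\},\qquad g=\lfloor K/d\rfloor.$$

The loss is $\Omega(\min\{K\Delta,\,M/(N\Delta^2),\,M/(KN\Delta^4)\})=\Omega(K\Delta)$. For $\Pi_{\rm sur}$, take $\Delta$ to be its claimed rate and use $d=K$ and $g=1$. ∎

In this setting, observations improve the rate only if $N\ll M\sqrt K$.

### 6.2 Predictors That Transfer Across Units

Our hard instances have a common function $v$ with $\mathbb E[v(o)\mid w]=u(w)$. Reversing the conditioning changes the answer. The following is a standard importance-weighting bound (cf. Lattimore et al., 2016).

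**Proposition 6.2.** *Suppose that $\mathbb E_k[u(w)\mid o]$ is the same function in all units, and that $p_k\le\Gamma p_1$ for all $k$ and a constant $\Gamma$. Then some policy has $\mathbb E\mathcal L/K=O((\log(M/K)/T)^{1/3})$.*

*Proof.* Draw $n$ labels from unit 1, and let $\hat U_k$ be the average of $u(w)p_k(o)/p_1(o)$. This estimate is unbiased and its terms lie in $[0,\Gamma]$. Select the $K$ largest estimates and put $\varepsilon_k=\hat U_k-U_k$. The expected ranking loss is at most $\mathbb E\sum_{k\in S}\varepsilon_k$. For $t>0$, Jensen's inequality and Hoeffding's lemma give

$$\mathbb E\,\frac1K\sum_{k\in S}\varepsilon_k\le\frac1t\log\Big(\frac1K\sum_{k=1}^M\mathbb Ee^{t\varepsilon_k}\Big)\le\frac{\log(M/K)}t+\frac{t\Gamma^2}{8n}.$$

Optimize $t$, add the charge $n/T$, and take $n=\lceil T^{2/3}\log^{1/3}(M/K)\rceil$. ∎

The instances of Theorem 5.3 also have bounded density ratios, with $\Gamma=8/\beta$. The only hypothesis they lack is the common predictor.

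## 7 Discussion

Unit-level allocation is attractive in part because it appears to need no model of individuals. Our results locate the limit of this advantage. Under minimal assumptions on the observations, learning a near-optimal set of units requires a budget of order $\min\{M,\sqrt P\}$, and high inequality does not change that order. A much smaller budget suffices if an individual-level predictor transfers across units. This is the assumption behind poverty mapping (Elbers et al., 2003), and its validity has been questioned (Tarozzi and Deaton, 2009).

Our results have limits. They concern worst-case expected loss, and the hard channel varies rapidly with welfare, so smooth channels may be cheaper to learn. Our policies are adaptive and treat labels as independent draws. We have not determined the price for one-round designs or for sampling without replacement. Finally, our lower bound takes a unit's value to be linear in its statistic. It need not apply when targeting within units makes all units near the cutoff equally valuable.

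## A Missing Proofs

### Proof of Lemma 4.1

Let $a=\Delta/4$, and let $L$ be the least positive integer with $8^L\ge h$. Put $R=\lceil8^L/a^2\rceil$. For $\ell\le L$, put

$$s_\ell=\lceil3\cdot8^\ell/a^2\rceil,\qquad\tau_\ell=(2+2^{1-\ell})a,\qquad\gamma_\ell=2^{-\ell-1}a.$$

*The procedure.* Start with the function $\theta_1=0$. Round $t=1,\dots,R$ has three steps.

1. Draw a unit $k\in A$ and a sign $\sigma$ uniformly.
2. For $\ell=1,\dots,L$, average $u(w)$ over $s_\ell$ fresh labels from unit $k$, obtaining $\bar u_\ell$. Test $\ell$ passes if $\sigma(\bar u_\ell-\langle\theta_t,p_k\rangle)\ge\tau_\ell$. Stop at the first failure.
3. If all tests pass, set $\theta_{t+1}=\theta_t+\sigma ap_k/r$. Otherwise set $\theta_{t+1}=\theta_t$.

Return $\hat U_k=\langle\theta_t,p_k\rangle$ for a uniformly random $t\le R$.

*One round.* Condition on $\theta_t$, $k$, and $\sigma$. Let $z=\sigma(U_k-\langle\theta_t,p_k\rangle)$, and let $\pi$ be the probability of an update. By Hoeffding's inequality, $\bar u_\ell$ deviates from $U_k$ by at least $\gamma_\ell$ in a given direction with probability at most $\exp(-\frac32 2^\ell)\le16^{-\ell}$. We need three facts.

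(i) If $z\ge4a$, then $\pi\ge1-\sum_\ell16^{-\ell}\ge1/2$.

(ii) The first $\ell$ tests all pass with probability at most $16^{-\ell}+2\pi$. If $z\le\tau_\ell-\gamma_\ell$, test $\ell$ alone passes with probability at most $16^{-\ell}$. Otherwise $z-\tau_{\ell'}\ge\gamma_{\ell'}$ for every $\ell'>\ell$. The later tests use fresh labels and all pass with probability at least $1/2$, so $\pi$ is at least half the probability in question.

(iii) If $z<a$, then $\pi\le8^{-L}$ and $\pi(a^2-2az)\le a^28^{-L}/2$. To see this, put $\alpha=2-z/a>1$. Hoeffding's inequality for test $L$ gives $\pi\le\exp(-6\cdot8^L\alpha^2)\le8^{-L}/(6\alpha^2)$, while $a^2-2az\le2\alpha a^2$.

*The potential.* The quantity $r\|\theta_t-v\|^2$ is nonnegative and starts at no more than $r\Lambda^2$. An update changes it by

$$2\sigma a\langle\theta_t-v,p_k\rangle+a^2\|p_k\|^2/r\le a^2-2az,$$

which is at most $-az$ when $z\ge a$. Sum over the rounds, using (iii) and $Ra^28^{-L}\le2$. Writing $z_t$ and $\pi_t$ for the values in round $t$, we obtain

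$$a\sum_{t\le R}\mathbb E\big[\pi_tz_t\mathbf 1\{z_t\ge a\}\big]\le C_0:=r\Lambda^2+1.\tag{5}$$

*The error.* By (i) and (5), $\sum_t\mathbb E[z_t\mathbf 1\{z_t\ge\Delta\}]\le2C_0/a$. Since the unit and the sign are uniform,

$$\mathbb E\sum_{k\in A}e_k\le\frac{2|A|}R\cdot\frac{2C_0}a\le\frac{C_0|A|\Delta}h .$$

*The labels.* By (iii) and (5), $\sum_t\mathbb E\pi_t\le(C_0+2)/a^2$. By (ii), the conditional expected number of labels in round $t$ is at most

$$s_1+\sum_{\ell<L}s_{\ell+1}(16^{-\ell}+2\pi_t)=O\big((1+8^L\pi_t)/a^2\big).$$

Summing over $t$ and using $8^L\le8h$ gives $O(h/\Delta^4)$. ∎

### Proof of Lemma 4.2

If $\hat U_\ell\ge\hat U_i$, then $U_i-U_\ell\le2\Delta+e_i+e_\ell$. Pairing the missed members of $A^*$ with the units selected in their place proves (a). If in addition $U_i-U_\ell\ge4\Delta$, the same inequality gives

$$U_i-U_\ell\le2(e_i+e_\ell).\tag{6}$$

For (b), first consider discarding. Suppose that $s\ge1$ members of $A^*$ are discarded, and let $t=\min_{k\in A^*}U_k$. The kept set contains $2b+s$ units outside $A^*$, all with statistics at most $t$. At least $b+s$ of them have statistics below $t-4\Delta$. Among those, take the $s$ with the smallest excess errors. Their errors sum to at most

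$$\frac s{b+s}\sum_{k\in A}e_k\le\min\{1,K'/b\}\sum_{k\in A}e_k .$$

Substitute them for the discarded members. By (6), this loses at most $2\sum_{A^*}e_k+2\min\{1,K'/b\}\sum_Ae_k$.

Next consider committing, which happens only if $K'>2b$. Let $A^{**}$ be a best $K'$-subset of the kept set, with smallest statistic $t'$. Suppose that $s$ committed units lie outside $A^{**}$, so their statistics are at most $t'$. Then $A^{**}$ has $2b+s$ uncommitted members, and at least $s$ of them have statistics above $t'+4\Delta$. Replace $s$ such members with the committed units. The pairs are disjoint, so by (6) this loses at most $2\sum_Ae_k$. Here $\min\{1,K'/b\}=1$, and adding the two losses proves (b). ∎

### Proof of Lemma 4.3

In round $i=0,1,\dots$, draw $\lceil(3/2)^i/\Delta^2\rceil$ fresh labels from each of the $n_i$ surviving units. The errors $\varepsilon_k$ of the sample means satisfy $\mathbb E|\varepsilon_k|\le\sigma_i:=\Delta(2/3)^{i/2}$.

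If $n_i\le4K'$, select the $K'$ largest means and stop. This loses at most $\sum_k|\varepsilon_k|$, whose expectation is at most $4K'\sigma_i$.

Otherwise keep the $\lceil n_i/2\rceil$ largest means. Let $A_i^*$ be a best $K'$-subset of the survivors before the round. At least $n_i/4\ge K'$ kept units lie outside $A_i^*$. Replace the discarded members of $A_i^*$ by those of these units with the smallest $|\varepsilon_k|$. This loses at most

$$\sum_{k\in A_i^*}|\varepsilon_k|+\frac{4K'}{n_i}\sum_k|\varepsilon_k|,$$

whose expectation is at most $5K'\sigma_i$.

The losses sum to $O(K'\Delta)$. Since $n_i\le2|A|/2^i$, the labels sum to $O(|A|/\Delta^2)$. ∎

### Proof of Lemma 5.2

*The instances.* Apply Lemma 5.1 with $D=dH$ and one coordinate $\zeta_{ij}$ for each group. Put $G_k=1+\zeta_{ij}/2$ for units in group $j$ of block $i$, and $G_k=1$ outside the window. Put $\nu_k=\mu_k+\eta$ for $k\le K-dg$, and $\nu_k=\mu_k$ otherwise. None of these choices depends on the planted groups. With $\operatorname{sign}(0)=0$, let

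$$X=\sum_{i\le d}\zeta_{ij_i^*},\qquad F=\frac{4d\eta}{\beta\,\mathbb E|X|}\operatorname{sign}(X).$$

Since $\mathbb EX^2=d$ and $\mathbb EX^4\le3d^2$, Hölder's inequality gives $\mathbb E|X|\ge\sqrt{d/3}$. Hence $|F|\le4\eta\sqrt{3d}/\beta\le1/4$. The function $F$ is odd, so it has mean zero.

By symmetry, $\mathbb E[\operatorname{sign}(X)\zeta_{ij_i^*}]=\mathbb E|X|/d$, and the other coordinates are independent of $F$. Thus $\kappa_k=2\eta/\beta$ for planted units and $\kappa_k=0$ otherwise. The statistics are as required.

The loss lies in $[0,2K]$ and $Q$ is arbitrary. By Lemma 5.1(d), it suffices to bound the expected loss for idealized labels. The law of such a label depends only on its unit and on whether that unit is planted. The KL divergence from the unplanted law to the planted law is at most $\iota:=8\eta^2/\beta$.

For survey policies, use $o=w$ and $v=u$ instead, with welfare uniform on each half of $[0,1]$. A label is then equivalent to a Bernoulli draw with mean $U_k$. The divergence is at most $\eta^2/((\mu_k+\eta)(1-\mu_k-\eta))\le\iota$, for any $d$.

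*The loss in one block.* Exactly $K$ units are raised, and their statistics exceed all others by at least $\eta/2$. The ranking loss is therefore at least $\frac\eta4|S\triangle S^*|$. Let $\hat\jmath_i$ be a group of block $i$ with the most selected units. If $\hat\jmath_i\ne j_i^*$, then $S\triangle S^*$ contains at least $g$ units of that block.

Fix a block $i$ and the planted groups in all other blocks. Halt the policy if its next label would bring the count in block $i$ above $n_0:=H/(8\iota)$. Let $\mathbb P_j$ be the law of the halted transcript when $j_i^*=j$. Let $\mathbb P_0$ be its law when every group of block $i$ has its unplanted label law. Let $E_j$ be the event that the policy finishes without being halted and $\hat\jmath_i=j$. These events are disjoint.

If $n_{ij}$ counts the labels from group $j$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\iota\,\mathbb E_0n_{ij}$. Also $\sum_jn_{ij}\le n_0$. By Pinsker's inequality and concavity of the square root,

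$$\frac1H\sum_j\mathbb P_j(E_j)\le\frac1H+\sqrt{\frac{\iota n_0}{2H}}\le\frac34 .$$

With probability at least $1/4$, the original policy therefore either has $\hat\jmath_i\ne j_i^*$ or buys more than $n_0$ labels in block $i$. In the first case the block contributes at least $g\eta/4$ to the loss. In the second it contributes at least $n_0/N$. Summing over the blocks gives

$$\mathbb E\mathcal L\ge\frac d4\min\Big\{\frac{g\eta}4,\ \frac{\beta H}{64N\eta^2}\Big\}.\qquad∎$$
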